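# The Angular Voronoigram: Minimax Estimation of Bounded Variation Functions on Unknown Supports, in Any Ambient Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Voronoigram estimates a regression function by total variation (TV) denoising over the Voronoi adjacency graph of the design points $x_1,\dots,x_n\in\mathbb R^d$. Hu, Green and Tibshirani proved that two versions of it are nearly minimax when the design fills a cube, and asked whether it adapts to a design on a manifold. We show that neither version does: on a smooth torus, both are inconsistent however they are tuned. We then show that a change of edge weights repairs the method. If each Voronoi facet is weighted by the *solid angle* it subtends, the graph becomes an average of random spanning trees, each computable in $O(n^2d)$ time without forming the diagram. We prove two-sided bounds on its TV functional that hold for every finite point set, with constants depending only on the doubling constant of the set. The resulting estimator is minimax optimal, up to log factors, over bounded functions of bounded variation, for every design distribution that satisfies a volume growth condition and a Poincaré inequality. This covers Lipschitz manifolds, vanishing densities, and supports whose dimension changes with scale, and no constant depends on $d$. The same estimator is consistent for every nonatomic design distribution with compact support.

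## 1 Introduction

Suppose that $x_1,\dots,x_n$ are drawn independently from an unknown distribution $P$ on $\mathbb R^d$, and that we observe
$$
y_i=f_0(x_i)+z_i,\qquad i=1,\dots,n, \tag{1}
$$
where the $z_i\sim N(0,\sigma^2)$ are independent of each other and of the design. When $f_0$ may have jumps, a standard approach is to place weights $w_{ij}\ge0$ on pairs of design points and compute
$$
\hat\theta=\operatorname*{argmin}_{\theta\in\mathbb R^n}\ \frac12\|y-\theta\|_2^2+\lambda\,\mathrm{DTV}(\theta;w),
\qquad
\mathrm{DTV}(\theta;w)=\sum_{i<j}w_{ij}|\theta_i-\theta_j|. \tag{2}
$$
The fitted function $\hat f$ takes the value $\hat\theta_i$ on the open Voronoi cell $V_i$ of $x_i$. On cell boundaries we use the nearest design point of smallest index.

The *Voronoigram*, proposed by Koenker (2005) and analyzed by Hu, Green and Tibshirani (2022), takes $w_{ij}$ to be the area of the facet shared by $V_i$ and $V_j$ inside a domain $\Omega$. Its graph needs no bandwidth and no number of neighbors. Hu et al. assume that $P$ has a density bounded above and below on $\Omega=(0,1)^d$. They show that if small weights are raised to a threshold, or if all positive weights are set to one, the estimator attains the minimax rate $n^{-1/d}$, up to log factors, over bounded functions of bounded variation (BV).

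They also identify two limitations. The facet areas are impractical to compute once $d\ge4$. And it is left open (their Remark 9) whether the method adapts to a design of intrinsic dimension $m<d$. For large $d$ the rate $n^{-1/d}$ is very slow, so these two questions decide whether the method is useful beyond two or three dimensions. This paper addresses both.

### 1.1 Why is a low-dimensional design hard for Voronoi methods?

When the design fills a cube, Voronoi cells are small and adjacent points are close together. When it lies on a manifold, each cell is thin along the manifold but extends far in the normal directions. There it can meet the cells of distant points. The adjacency graph is then no longer local, and it can even be complete. A second difficulty is size: the diagram can have order $n^{\lceil d/2\rceil}$ faces, so a practical method cannot construct it.

### 1.2 The angular Voronoigram

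We keep the Voronoi cells, now taken in all of $\mathbb R^d$, and change the weights. Send a ray from $x_i$ in a uniformly random direction, and set
$$
w^{\mathrm A}_{ij}=2\,\mathbb P\{\text{the ray leaves }V_i\text{ through the facet shared with }V_j\}. \tag{3}
$$
This is twice the normalized solid angle of the facet as seen from $x_i$. Reflection in the facet exchanges $x_i$ and $x_j$, so $w^{\mathrm A}_{ij}=w^{\mathrm A}_{ji}$. We call the solution of (2) with these weights the *angular Voronoigram*. Its definition involves no domain, threshold, or estimate of dimension.

### 1.3 Summary of contributions

- **The existing versions are not manifold adaptive.** For each $m\ge2$, both estimators of Hu et al. are inconsistent on a smooth $m$-dimensional torus, even with an oracle choice of $\lambda$ (Proposition 2).

- **The angular graph is computable in any dimension.** It is an average of spanning trees (Proposition 1). All our statistical results hold when only $\lceil\log^3n\rceil$ of these trees are sampled.

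- **It is local and well connected for every point set.** Any two points are joined, with constant strength, by edges in a ball of radius comparable to their distance. Every ball sends only bounded weight along edges longer than its radius (Theorem 1). The constants depend on neither $n$ nor $d$.

- **It is minimax optimal on unknown supports.** Up to log factors, its risk is at most the variation of $f_0$ weighted by the local spacing of the design (Theorem 2). This is unimprovable for each design distribution that we consider (Theorem 3). On an $m$-dimensional Lipschitz manifold the rate is $n^{-1/m}$.

- **It is consistent without regularity.** The estimator is consistent for every bounded $f_0$ and every nonatomic $P$ with compact support (Theorem 4).

### 1.4 Related work

**TV denoising on lattices and fixed graphs.** The rate $n^{-1/d}$ was established on lattices by Hütter and Rigollet (2016) and Sadhanala, Wang and Tibshirani (2016), and in white noise by del Álamo, Li and Munk (2021). Recent pointwise results include Zhang (2026) and Chatterjee and Ghoshal (2026). These works take the graph or domain as given.

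**Adaptation to intrinsic dimension.** The closest statistical result is due to Padilla, Sharpnack, Chen and Witten (2020). They prove that TV denoising on a $k$-nearest neighbor (kNN) graph, with $k$ growing suitably, adapts to mixtures of separated bi-Lipschitz images of cubes. They require densities bounded above and below, and a condition on $f_0$ that generalizes piecewise Lipschitz continuity. Hu et al. remove the last condition on the full-dimensional cube. We need neither that condition nor density bounds, and our graph has no parameter.

Kpotufe (2011) proves adaptation to local dimension for kNN regression of Lipschitz functions. García Trillos (2019) derives the continuum limit of kNN graph TV. Our assumptions and our definition of TV come from analysis on metric spaces (Hajłasz and Koskela, 2000; Miranda, 2003).

**Voronoi and Delaunay methods.** Piecewise linear counterparts of the Voronoigram are studied by Pourya, Goujon and Unser (2022) and Hu (2023). Solid angles of Voronoi facets were used to weight neighbors in crystallography by O'Keeffe (1979). Polianskii and Pokorny (2019) use random rays to integrate over Voronoi facets in high dimensions, for classification. Our trees resemble the directed spanning forest of Baccelli and Bordenave (2007), with a different rule for choosing a parent. Thus neither the angles nor the ray computation originates here. To our knowledge, Theorem 1 and its statistical consequences are new.

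Two proof ideas also have precedents. The Gaussian integral in the proof of Theorem 1(b) is a weighted form of the Wills functional (Vitale, 1996; Mourtada, 2023). The torus in Proposition 2 is a neighborly embedding of a classical kind; see Kalai and Wigderson (2008).

## 2 Methods and basic properties

Throughout, $X=\{x_1,\dots,x_n\}$ consists of distinct points, $B(x,t)$ is a closed Euclidean ball, and $\ell=\log n$. We write $\theta_0=(f_0(x_1),\dots,f_0(x_n))$.

### 2.1 Ray trees

Let $g\sim N(0,I_d)$, and for $j\ne i$ define
$$
\kappa_{ij}=\frac{2\langle g,x_j-x_i\rangle}{\|x_j-x_i\|^2}.
$$
Expanding the squared distances shows that, for $t>0$,
$$
x_i+tg\text{ is strictly closer to }x_j\text{ than to }x_i\iff t\kappa_{ij}>1. \tag{4}
$$
If $\max_j\kappa_{ij}>0$, the ray $x_i+tg$ therefore leaves $V_i$ at time $\tau_i=1/\max_j\kappa_{ij}$. It crosses the facet shared with the cell of
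$$
\pi(i)=\operatorname*{argmax}_{j\ne i}\kappa_{ij},
$$
and this maximizer is almost surely unique. Otherwise the ray stays in $V_i$, and we put $\tau_i=\infty$ and $\pi(i)=i$. Using the same $g$ at every design point gives
$$
\mathrm{DTV}(\theta;w^{\mathrm A})=\mathbb E_g\sum_{i=1}^n|\theta_i-\theta_{\pi(i)}|. \tag{5}
$$

**Proposition 1.** *Almost surely, the edges $\{i,\pi(i)\}$ with $\pi(i)\neq i$ form a spanning tree. Consequently the angular weights sum to $n-1$, and every nontrivial cut has weight at least one. The weights depend only on the ratios of the pairwise distances in $X$.*

*Proof.* The heights $\langle g,x_i\rangle$ are almost surely distinct. The highest point has $\pi(i)=i$, and every other point has a strictly higher parent. Following parents thus leads from every point to the highest one. The graph is connected with $n-1$ edges, so it is a tree. Taking expectations gives the second claim.

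The joint law of the $\kappa_{ij}$ is determined by the pairwise distances. Rescaling $X$ multiplies all $\kappa_{ij}$ by the same positive number, which leaves $\pi$ unchanged. ∎

In particular, the weights do not change if $X$ is embedded isometrically in a larger space, and they are defined for points in any Hilbert space.

### 2.2 Sampled weights and computation

Draw $R\ge\ell^3$ directions, independently of each other and of the data. Let $\hat w^{\mathrm A}_{ij}$ be the fraction of the resulting trees that contain the edge $\{i,j\}$. We call these the *sampled weights*. They are unbiased for $w^{\mathrm A}_{ij}$.

The pairwise distances cost $O(n^2d)$ operations, and each tree costs a further $O(nd+n^2)$. The sampled graph has at most $R(n-1)$ edges, and (2) can be solved on it by parametric maximum flow (Chambolle and Darbon, 2009). With $R=\lceil\ell^3\rceil$, the whole procedure is polynomial in both $n$ and $d$.

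### 2.3 Facts about TV denoising on any graph

We record three standard facts. First, the optimality conditions for (2) are
$$
y_i-\hat\theta_i=\lambda\sum_jw_{ij}s_{ij}, \tag{6}
$$
where $s_{ij}=-s_{ji}\in[-1,1]$, and $s_{ij}=\operatorname{sign}(\hat\theta_i-\hat\theta_j)$ whenever $\hat\theta_i\ne\hat\theta_j$.

Second, (6) gives $\sum_i(y_i-\hat\theta_i)\hat\theta_i^{p-1}\ge0$ for even $p$. By Hölder's inequality,
$$
\|\hat\theta\|_p\le\|y\|_p\qquad\text{for even }p\text{ and for }p=\infty. \tag{7}
$$

Third, suppose that $|\langle z,\theta\rangle|\le\lambda\,\mathrm{DTV}(\theta;w)+\zeta\|\theta\|_2$ for all $\theta$. Comparing the criterion at $\hat\theta$ and at any $\theta^*$ gives
$$
\tfrac12\|\hat\theta-\theta_0\|_2^2\le\tfrac12\|\theta^*-\theta_0\|_2^2+2\lambda\,\mathrm{DTV}(\theta^*;w)+\zeta\|\hat\theta-\theta^*\|_2,
$$
and hence
$$
\|\hat\theta-\theta^*\|_2^2\le16\big(\|\theta^*-\theta_0\|_2^2+\lambda\,\mathrm{DTV}(\theta^*;w)+\zeta^2\big). \tag{8}
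$$

## 3 Nonasymptotic bounds for the graph TV functional

In this section the design is arbitrary. We call $X$ *$\Lambda$-doubling*, for $\Lambda\ge2$, if each set $X\cap B(x,t)$ with $x\in X$ can be covered by $\Lambda$ balls of radius $t/2$ centered in $X$. The number $\log_2\Lambda$ is the usual doubling dimension.

**Theorem 1.** *Let $X\subset\mathbb R^d$ be $\Lambda$-doubling. There are constants $K$ and $C$, depending only on $\Lambda$, for which the following hold.*

*(a) For all $a\ne b$ and all $\theta\in\mathbb R^n$, with $U=B(x_a,K\|x_a-x_b\|)$,*
$$
|\theta_a-\theta_b|\le2\sum_{i<j:\ x_i,x_j\in U}w^{\mathrm A}_{ij}|\theta_i-\theta_j|.
$$

*(b) For all $x\in X$ and $t>0$,*
$$
\sum_{i:\ x_i\in B(x,t)}\ \ \sum_{j:\ \|x_i-x_j\|>t}w^{\mathrm A}_{ij}\le C.
$$

The proof is in Appendix A. Both parts view the ray from $x_i$ at time $t$ as a Gaussian vector centered at $x_i$. For (a), the weight of a cut separating $a$ from $b$ is at least the overlap of the Gaussians at $x_a$ and $x_b$. For (b), the Gaussians at nearby points are comparable, while the Voronoi cells are disjoint, so few rays can remain in their cells for long. Neither comparison involves $d$.

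**Remark 1.** Theorem 1 determines the penalty up to the number of distance scales in $X$. Let $X_t$ be a maximal subset of $X$ with pairwise distances greater than $t$. Let $\mathrm{Osc}_t(\theta)$ be the sum, over $x\in X_t$, of the oscillation (maximum minus minimum) of $\theta$ on $X\cap B(x,3t)$. Then
$$
c\,\max_{t>0}\mathrm{Osc}_t(\theta)\ \le\ \mathrm{DTV}(\theta;w^{\mathrm A})\ \le\ C\sum_{k\in\mathbb Z:\ 2^k<\operatorname{diam}X}\mathrm{Osc}_{2^k}(\theta).
$$
The lower bound follows from (a), since the balls $B(x,(3+6K)t)$ have bounded overlap on $X$. For the upper bound, apply (b) at each $x\in X_t$ to the edges with length in $(t,2t]$.

**Remark 2.** Part (a) holds no matter how unevenly the points are spread. It fails for the kNN graph: if every point is replaced by a tight cluster of $k+1$ points, that graph has no edges between clusters.

## 4 Estimation theory for BV classes

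Let $P$ have compact support $\mathcal X$ with diameter $\Delta>0$. For a ball $B$ centered in $\mathcal X$, write $f_B$ for the $P$-average of $f$ over $B$. For a Lipschitz function $f$ on $\mathcal X$, put
$$
\operatorname{lip}f(x)=\limsup_{x'\to x,\ x'\in\mathcal X}\frac{|f(x')-f(x)|}{\|x'-x\|}.
$$
We use two conditions, with constants $C_0\ge1$ and $2\le q\le m$.

**Assumption B1 (volume growth).** For $x\in\mathcal X$ and $0<s\le t\le\Delta$,
$$
C_0^{-1}(s/t)^m\le\frac{P(B(x,s))}{P(B(x,t))}\le C_0(s/t)^q.
$$

**Assumption B2 (Poincaré inequality).** For every Lipschitz $f$ and every ball $B=B(x,t)$ with $x\in\mathcal X$,
$$
\int_B|f-f_B|\,dP\le C_0\,t\int_{B(x,C_0t)}\operatorname{lip}f\,dP.
$$

Assumption B1 allows the dimension to vary between $q$ and $m$ with location and scale. Assumption B2 excludes narrow bottlenecks. Together with model (1), we call these the *design assumptions*. They hold in the following familiar cases.

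- $\mathcal X$ is a compact connected Lipschitz submanifold of dimension $m\ge2$, possibly with boundary, and the density is bounded above and below. Here $q=m$. The setting of Hu et al. is the special case of a cube.
- $\mathcal X$ is a convex body of dimension at least two, and the density is a positive power of a concave function. The density may vanish at the boundary. For B2, see Chua and Wheeden (2006).
- $P$ is uniform on the slab $[0,1]^2\times[0,\tau]^{m-2}$. Here $q=2$, and $C_0$ does not depend on $\tau\in(0,1]$.

The assumptions are also preserved by bi-Lipschitz maps.

For $u\in(0,1]$, define the *local radius*
$$
\rho_u(x)=\min\{t:P(B(x,t))\ge u\}.
$$
Thus $\rho_{1/n}(x)$ is the typical spacing of the design near $x$. Define
$$
\mathrm{TV}_u(f)=\inf\Big\{\liminf_{k\to\infty}\int\rho_u\operatorname{lip}f_k\,dP:\ f_k\text{ Lipschitz},\ f_k\to f\text{ in }L^1(P)\Big\},
$$
and define $\mathrm{TV}(f)$ in the same way without the factor $\rho_u$. On a cube or a smooth manifold with a density bounded above and below, $\mathrm{TV}(f)$ is within constant factors of the usual total variation. We write $\mathrm{BV}_\infty(L,M)=\{f:\mathrm{TV}(f)\le L,\ \|f\|_\infty\le M\}$.

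### 4.1 Impossibility result for clipped and unit weights

Let $w^{\mathrm V}_{ij}$ be the area of the facet between $V_i$ and $V_j$ inside $\Omega=(0,1)^d$. On pairs with $w^{\mathrm V}_{ij}>0$, the two estimators in Theorem 2 of Hu et al. use the weight $\max\{c_0n^{-(d-1)/d},w^{\mathrm V}_{ij}\}$ and the weight $1$, respectively.

**Proposition 2.** *Fix $m\ge2$, $\sigma>0$ and $c_0>0$, and let $d=2m(m+1)$. There are a smooth $m$-dimensional torus in $\Omega$ and a smooth function $f_0$ on it with the following property. If $P$ is uniform on the torus, then for either of these weightings,*
$$
\liminf_{n\to\infty}\ \mathbb E\Big[\inf_{\lambda\ge0}\|\hat f-f_0\|^2_{L^2(P)}\Big]>0.
$$

*Proof.* Let $\mathcal K$ contain one vector from each pair $\pm k$ in $\mathbb Z^m$ with $1\le\|k\|_1\le2$. With $o$ the center of $\Omega$, embed $(\mathbb R/2\pi\mathbb Z)^m$ by
$$
\Phi(u)=o+\tfrac14\big(\cos\langle k,u\rangle,\ \sin\langle k,u\rangle\big)_{k\in\mathcal K},
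$$
and take $f_0(\Phi(u))=\cos u_1$.

We first show that the Voronoi graph is complete. Let $\Phi(a)$ and $\Phi(b)$ be two design points, and put $S(u)=\sum_l(1-\cos u_l)$. The function $-S(u-a)S(u-b)$ is maximized exactly at $a$ and $b$. It has the form $\text{constant}+\langle v,\Phi(u)\rangle$ for some $v\in\mathbb R^d$. The torus lies on a sphere centered at $o$, so for small $s>0$ the point $o+sv\in\Omega$ has exactly these two nearest points on the torus. Their cells therefore share a facet of positive area in $\Omega$.

All weights are thus at least $w_0$, where $w_0=c_0n^{-(d-1)/d}$ or $w_0=1$. Each cell meets $\Omega$ in a convex set with surface area at most $2d$. Hence $\sum_{i<j}w_{ij}\le w_0n^2/2+dn\le w_0n^2$ for large $n$. By (6),
$$
\|y-\hat\theta\|_1\le2\lambda w_0n^2,\qquad
\langle y-\hat\theta,\hat\theta\rangle\ge\lambda w_0\sum_{i<j}|\hat\theta_i-\hat\theta_j|.
$$
Eliminating $\lambda$ gives
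$$
\frac{\langle y-\hat\theta,\hat\theta\rangle}{n}\ \ge\ \frac{\|y-\hat\theta\|_1}{n}\cdot\frac1{2n^2}\sum_{i<j}|\hat\theta_i-\hat\theta_j|.
$$
Put $\epsilon=\|\hat\theta-\theta_0\|_2/\sqrt n$, and suppose $\epsilon\le1$. By the law of large numbers, the left side is at most $C\epsilon+o_P(1)$ and the right side is at least $c(c-\epsilon-o_P(1))_+^2$. The $o_P(1)$ terms do not involve $\lambda$. So there is $c'>0$ such that, with probability tending to one, $\epsilon\ge c'$ for all $\lambda$.

It remains to pass to $L^2(P)$. Call $x_i$ crowded if another design point lies within distance $\eta n^{-1/m}$. By Markov's inequality, with probability at least $3/4$ the crowded fraction is at most $C\eta^m$. By (7), with probability tending to one, $\|\hat\theta-\theta_0\|_4^4\le Cn$ for all $\lambda$. Cauchy–Schwarz then bounds the contribution of crowded points to $\epsilon^2$ by $C\eta^{m/2}$. Fix $\eta$ so that this is at most $c'^2/2$. Every other point has $P(V_i)\ge c\eta^m/n$, and the result follows. ∎

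### 4.2 Minimax error: upper and lower bounds

From now on, $\hat f$ is the angular Voronoigram with either exact or sampled weights. Put $\beta=1$ if $q>2$, and $\beta=2$ if $q=2$.

**Theorem 2.** *Under the design assumptions, there are constants $C_1$ and $C$, depending only on $(C_0,m,q)$, such that the following holds. Let $n\ge C$, $\lambda\ge C_1\sigma\ell^\beta$ and $\|f_0\|_\infty\le M$, and put*
$$
\varepsilon_n=(\lambda+M)\,\mathrm{TV}_{\ell/n}(f_0)+\frac{\sigma^2\ell+M^2}{n}.
$$
*Then*
$$
\mathbb E\,\frac1n\|\hat\theta-\theta_0\|_2^2\le C\varepsilon_n
\qquad\text{and}\qquad
\mathbb E\|\hat f-f_0\|^2_{L^2(P)}\le C\ell\,\varepsilon_n.
$$

The next result shows that weighted variation is the right measure of difficulty for each such $P$.

**Theorem 3.** *Under the design assumptions, fix $\sigma,M>0$. There are constants $c,C>0$, depending only on $(C_0,m,q,\sigma,M)$, such that for $C/n\le\delta\le1$,*
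$$
\inf_{\tilde f}\ \sup_{\|f_0\|_\infty\le M,\ \mathrm{TV}_{1/n}(f_0)\le\delta}\ \mathbb E\|\tilde f-f_0\|^2_{L^2(P)}\ge c\delta.
$$
*The infimum is over all estimators, including those that know $P$.*

The proof of Theorem 3 is in Appendix B.5. Lemma 4 below gives $\mathrm{TV}_{\ell/n}\le C\ell^{1/q}\,\mathrm{TV}_{1/n}$, so the two theorems match up to log factors. When $q=m$, Assumption B1 gives $\rho_u\asymp\Delta u^{1/m}$, and we obtain the following.

**Corollary 1.** *Suppose that the design assumptions hold with $q=m$, and fix $L,M,\sigma>0$. With $\lambda=C_1\sigma\ell^\beta$ and $n$ large,*
$$
c\,n^{-1/m}\le\inf_{\tilde f}\sup_{f_0\in\mathrm{BV}_\infty(L,M)}\mathbb E\|\tilde f-f_0\|^2_{L^2(P)}
\le\sup_{f_0\in\mathrm{BV}_\infty(L,M)}\mathbb E\|\hat f-f_0\|^2_{L^2(P)}\le C\,\frac{\ell^{1+\beta+1/m}}{n^{1/m}}.
$$
*The constants depend only on $(C_0,m,\Delta,L,M,\sigma)$.*

**Remark 3.** The choice $\lambda=\sigma\ell^3$ meets the condition of Theorem 2 for all large $n$, at the price of further log factors. With it, the estimator uses no information about $P$, $m$, $L$ or $M$. The ambient dimension may grow with $n$ at any rate. The proof also applies in a Hilbert space, because the sample spans a finite-dimensional subspace.

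**Remark 4.** On the cube, where $m=d$, the bound of Hu et al. has the factor $\ell^{5/2+\alpha+1/d}$ for any $\alpha>1$. Corollary 1 has a smaller power of $\ell$ in every dimension $d\ge2$.

### 4.3 Analysis of the angular Voronoigram: in-sample risk

Appendix B.1 defines an event $\mathcal E$, of probability at least $1-n^{-5}$, on which the design is evenly spread at the scale $\rho_{\ell/n}$. The first lemma uses Theorem 1(a) to show that the penalty dominates the noise.

**Lemma 1.** *Let $w$ be the exact or the sampled weights. There is an event $\mathcal G\subset\mathcal E$, of probability at least $1-3n^{-5}$, on which*
$$
|\langle z,\theta\rangle|\le C_1\sigma\ell^\beta\,\mathrm{DTV}(\theta;w)+C\sigma\sqrt\ell\,\|\theta\|_2\qquad\text{for all }\theta\in\mathbb R^n.
$$

The second uses Theorem 1(b) to show that a local average of the signal has small penalty.

**Lemma 2.** *Let $f$ be Lipschitz with $|f|\le M$, and put $T=\int\rho_{\ell/n}\operatorname{lip}f\,dP$. There is a nonrandom function $f^*$ with $|f^*|\le M$ and $\|f^*-f\|_{L^1(P)}\le CT$ such that $\theta^*=(f^*(x_i))_{i\le n}$ satisfies*
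$$
\mathrm{DTV}(\theta^*;w^{\mathrm A})\le CnT\qquad\text{on }\mathcal E.
$$

To prove the first bound in Theorem 2, assume $\mathrm{TV}_{\ell/n}(f_0)<\infty$ and fix $\eta>0$. Choose a Lipschitz $f$ with $\|f-f_0\|_{L^1(P)}\le\eta$ and $T\le\mathrm{TV}_{\ell/n}(f_0)+\eta$. By truncation we may take $|f|\le M$. Lemma 2 gives
$$
\mathbb E\,\frac1n\|\theta^*-\theta_0\|_2^2=\|f^*-f_0\|^2_{L^2(P)}\le CM(T+\eta). \tag{9}
$$
On $\mathcal G$ we may apply (8). Since the sampled weights are unbiased, for either version we get
$$
\mathbb E\Big[\frac1n\|\hat\theta-\theta^*\|_2^2\,1_{\mathcal G}\Big]\le C\Big((\lambda+M)(T+\eta)+\frac{\sigma^2\ell}{n}\Big). \tag{10}
$$
By (7), $|\hat f-f_0|\le2M+\|z\|_\infty$ everywhere. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes at most $C(M^2+\sigma^2\ell)n^{-2}$ to either risk. Combining these bounds and letting $\eta\to0$ proves the first claim.

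### 4.4 Analysis of the angular Voronoigram: $L^2(P)$ risk

Let $\bar f^*$ be the nearest neighbor extension of $\theta^*$.

**Lemma 3.** *In the setting of Lemma 2, on $\mathcal E$ we have $\max_iP(\overline V_i)\le C\ell/n$ and $\|\bar f^*-f^*\|_{L^1(P)}\le CT$.*

Write $\hat f-f_0=(\hat f-\bar f^*)+(\bar f^*-f^*)+(f^*-f_0)$. On $\mathcal G$, Lemma 3 gives
$$
\|\hat f-f_0\|^2_{L^2(P)}\le\frac{C\ell}{n}\|\hat\theta-\theta^*\|_2^2+CMT+3\|f^*-f_0\|_{L^2(P)}^2.
$$
The second claim of Theorem 2 follows from (9) and (10). Lemmas 1–3 are proved in Appendix B.

### 4.5 Other design distributions

The design may have several components of different dimensions.

**Corollary 2.** *Let $P$ be a fixed finite mixture of distributions that satisfy B1 and B2 and have disjoint supports. Then Theorem 2 holds with $\beta=2$, with $\mathrm{TV}_{\ell/n}(f_0)$ replaced by the sum of its values under the components, and with $\lambda M/n$ added to $\varepsilon_n$. The constants depend on the mixture.*

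For consistency, neither B1 nor B2 is needed.

**Theorem 4.** *Let $P$ be any nonatomic distribution on $\mathbb R^d$ with compact support, and let $f_0$ be bounded and measurable. If $\sigma>0$ and $\lambda=\sigma\ell^3$, then $\mathbb E\|\hat f-f_0\|^2_{L^2(P)}\to0$.*

The proofs are in Appendices B.6 and B.7.

## 5 Discussion

Whether the Voronoigram adapts to a manifold depends on its weights. Clipping and unit weighting both place a floor under every Voronoi edge, and on a curved support this can give distant pairs most of the total weight. Solid angles instead place a floor under every local cut, while leaving little weight on long edges.

The change has a cost. The angular penalty is not the Euclidean TV of the fitted function, and we do not claim the density-free limit that Hu et al. prove for area weights.

Several questions remain. We have not closed the logarithmic gap between Theorems 2 and 3, or optimized the dependence of the constants on $m$. Our rates require local dimension at least two; for curves we prove only consistency. Proposition 2 does not cover area weights without clipping. Finally, since Theorem 1 holds for every point set, it may be useful for other procedures based on graph cuts, such as clustering and two-sample testing.

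## A Proofs for Section 3

### A.1 Gaussian preliminaries

We use two standard facts (see, e.g., Vershynin, 2018). Dudley's inequality bounds $\mathbb E\max_{v\in S}\langle g,v\rangle$ by an absolute constant times $\int_0^\infty\sqrt{\log N(S,s)}\,ds$, where $N(S,s)$ is the covering number. Gaussian concentration gives $\mathbb Ee^{F(g)}\le e^{\mathbb EF(g)+A^2/2}$ when $F$ is $A$-Lipschitz.

For $x\in X$ and $t>0$, define the following functions of $g$:
$$
\Gamma_{x,t}=\frac1t\max_{x_j\in B(x,t)}|\langle g,x_j-x\rangle|,
\qquad
W_{x,t}=\sup_{k\ge0}2^{-k}\Gamma_{x,2^kt}.
$$
Both are $1$-Lipschitz. The set $X\cap B(x,t)$ is covered by $\Lambda^k$ balls of radius $2^{-k}t$ centered in $X$. So Dudley's inequality gives $\mathbb E\Gamma_{x,t}\le C\sqrt{\log\Lambda}$. Bounding the supremum by a sum gives $\mathbb EW_{x,t}\le2C\sqrt{\log\Lambda}$.

Taking the least $k\ge0$ with $2^kt\ge\|x_j-x\|$, we obtain
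$$
|\langle g,x_j-x\rangle|\le W_{x,t}\max\Big\{t,\ \frac{4\|x_j-x\|^2}{t}\Big\}\qquad\text{for all }j. \tag{S.1}
$$
Below, $\varphi_t$ is the density of $N(0,t^2I_d)$.

### A.2 Proof of Theorem 1(a)

Put $t=\|x_a-x_b\|$ and $U=B(x_a,Kt)$. Split the indices into two classes, with $a$ and $b$ in different classes. Let $Y$ be the number of tree edges that have both ends in $U$ and join different classes. We will prove
$$
\mathbb EY\ge\tfrac12. \tag{S.2}
$$
Part (a) follows by applying (S.2) to the classes $\{i:\theta_i>s\}$ and $\{i:\theta_i\le s\}$, and integrating over $s$ between $\theta_a$ and $\theta_b$.

**Step 1: localization.** Let $G$ be the set of $v\in\mathbb R^d$ such that
$$
\|v-x_j\|>\max\{\|v-x_a\|,\|v-x_b\|\}\qquad\text{for all }x_j\notin U.
$$
Take $v=x_a+tg$ and $W=W_{x_a,Kt}$. If $s=\|x_j-x_a\|>Kt$, then (S.1) gives
$$
\|v-x_j\|^2-\|v-x_a\|^2=s^2-2t\langle g,x_j-x_a\rangle\ge s^2(1-8W/K).
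$$
Also $\|v-x_b\|^2-\|v-x_a\|^2=t^2(1-2Z)$, where $Z$ is standard normal. If $K\ge4$, $W\le K/16$ and $|Z|\le2$, the first difference is at least $8t^2$ and the second is at most $5t^2$. In that case $v\in G$.

We have $\mathbb P(|Z|>2)<0.05$. By Markov's inequality, we can choose $K=O(\sqrt{\log\Lambda})$ so that $\mathbb P(x_a+tg\notin G)\le0.1$. The Gaussians at $x_a$ and $x_b$ have overlap $2\,\mathbb P(Z>1/2)>0.6$. Therefore
$$
\int_G\min\{\varphi_t(v-x_a),\varphi_t(v-x_b)\}\,dv\ge\tfrac12. \tag{S.3}
$$

**Step 2: from overlap to cut edges.** For almost every $v$, the distances $\|v-x_i\|$ are distinct. Find the nearest point to $v$ in each of the two classes, and let $i(v)$ be the index of the *farther* of these two points. Then
$$
\|v-x_{i(v)}\|\le\max\{\|v-x_a\|,\|v-x_b\|\}. \tag{S.4}
$$
Put $G_i=\{v\in G:i(v)=i\}$, and suppose that $v=x_i+tg$ lies in $G_i$. Some design point is strictly closer to $v$ than $x_i$ is. By (4), $t\kappa_{i\pi(i)}>1$, so $x_{\pi(i)}$ is also strictly closer to $v$ than $x_i$ is.

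Since $x_i$ is the nearest point in its own class, $\pi(i)$ belongs to the other class. By (S.4) and the definition of $G$, both $x_i$ and $x_{\pi(i)}$ lie in $U$. So the edge $\{i,\pi(i)\}$ is counted by $Y$. Different values of $i$ give different edges, and hence
$$
\mathbb EY\ge\sum_i\mathbb P(x_i+tg\in G_i)=\int_G\varphi_t(v-x_{i(v)})\,dv.
$$
By (S.4) and (S.3), the last integral is at least $1/2$. ∎

### A.3 Proof of Theorem 1(b)

Let $r_i=\|x_i-x_{\pi(i)}\|$. By (3), we must show that
$$
\sum_{x_i\in B(x,t)}\mathbb P(r_i>t)\le C. \tag{S.5}
$$
Write $W=W_{x,t}$. Suppose $x_i\in B(x,t)$ and $r_i>t$, so that $\|x_{\pi(i)}-x\|\le2r_i$. Applying (S.1) to both $x_i$ and $x_{\pi(i)}$ gives
$$
\langle g,x_{\pi(i)}-x_i\rangle\le17Wr_i^2/t.
$$
Thus $\tau_i\ge t/(34W)$. Let $k\ge0$ be the least integer with $34W<2^k$. Then $\tau_i>2^{-k}t$ and $W\ge(2^k-1)/68$. It follows that
$$
1\{r_i>t\}\le\sum_{k\ge0}e^{-(2^k-1)/68}\,e^{W}\,1\{x_i+2^{-k}tg\in V_i\}. \tag{S.6}
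$$

Fix $k$, put $s=2^{-k}t$, and cover $X\cap B(x,t)$ by $\Lambda^k$ balls $B(\xi,s)$ with $\xi\in X$. For $x_i\in B(\xi,s)$ and $v=\xi+sg'$, we have
$$
\frac{\varphi_s(v-x_i)}{\varphi_s(v-\xi)}\le e^{\Gamma_{\xi,s}(g')},
\qquad
W\Big(\frac{v-x_i}{s}\Big)\le W(g')+1.
$$
The Voronoi cells are disjoint, so
$$
\sum_{x_i\in B(\xi,s)}\mathbb E\big[e^W1\{x_i+sg\in V_i\}\big]
=\sum_{x_i\in B(\xi,s)}\int_{V_i}e^{W((v-x_i)/s)}\varphi_s(v-x_i)\,dv
\le\mathbb E\,e^{\Gamma_{\xi,s}+W+1}.
$$
By Gaussian concentration, the right side is bounded in terms of $\Lambda$ alone. Summing (S.6), the left side of (S.5) is at most $C\sum_{k\ge0}\Lambda^ke^{-2^k/68}$, which is finite. ∎

## B Proofs for Section 4

In Appendices B.1–B.4, constants depend only on $(C_0,m,q)$, and $n$ is larger than such a constant. For a ball $B$, we write $\gamma B$ for the concentric ball with $\gamma$ times the radius.

### B.1 Geometry of the design

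By B1, $P$ has no atoms, and doubling the radius of a ball multiplies its mass by at most a constant. The usual packing argument shows that every finite subset of $\mathcal X$ is $\Lambda$-doubling, with $\Lambda=\Lambda(C_0,m)$. So Theorem 1 applies to every sample. Note also that $\rho_u$ is $1$-Lipschitz and at most $\Delta$.

**Lemma 4.** *Let $x,x'\in\mathcal X$, $0<u\le v\le1$ and $\gamma\ge1$. With constants that may also depend on $\gamma$:*

1. *$u\le P(B(x,\gamma\rho_u(x)))\le Cu$.*
2. *$c(v/u)^{1/m}\le\rho_v(x)/\rho_u(x)\le C(v/u)^{1/q}$.*
3. *If $\|x-x'\|\le\gamma\rho_u(x)$, then $c\rho_u(x)\le\rho_u(x')\le(1+\gamma)\rho_u(x)$.*
4. *There is a set $\mathcal N_u\subset\mathcal X$ with $|\mathcal N_u|\asymp1/u$, not depending on $\gamma$, such that the balls $B(\xi,\rho_u(\xi))$, $\xi\in\mathcal N_u$, cover $\mathcal X$ and the balls $B(\xi,\rho_u(\xi)/5)$ are disjoint. Each point of $\mathcal X$ lies in at most $C$ of the balls $B(\xi,\gamma\rho_u(\xi))$.*

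*Proof.* Since $P(B(x,\rho_u(x)/2))<u$, doubling gives claim 1. Claim 2 follows from claim 1 and B1.

The upper bound in claim 3 is the Lipschitz property. For the lower bound, we may assume $\rho_u(x')\le\rho_u(x)$. Then
$$
u\le C_0\Big(\frac{\rho_u(x')}{\rho_u(x)}\Big)^qP\big(B(x',\rho_u(x))\big)\le C\Big(\frac{\rho_u(x')}{\rho_u(x)}\Big)^qu.
$$

For claim 4, apply the Vitali covering lemma to the balls $B(x,\rho_u(x)/5)$. The selected balls and their fivefold dilates have mass of order $u$, which gives the cardinality. If $x\in B(\xi,\gamma\rho_u(\xi))$, claim 3 puts the ball $B(\xi,\rho_u(\xi)/5)$ inside $B(x,C\rho_u(x))$. The latter has mass at most $Cu$, so there are at most $C$ such $\xi$. ∎

Set
$$
u_0=64\ell/n,\qquad h=\rho_{u_0},\qquad B_\xi=B(\xi,h(\xi))\quad(\xi\in\mathcal N_{u_0}).
$$
By Lemma 4, $h\le C\rho_{\ell/n}$. Let $\mathcal E$ be the event that every $B_\xi$ contains between $nP(B_\xi)/2$ and $2nP(B_\xi)$ design points. Chernoff's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-n^{-5}$.

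On $\mathcal E$, for each fixed $\gamma$,
$$
|X\cap B(x,\gamma\rho_u(x))|\le Cnu\qquad\text{for all }x\in\mathcal X,\ u\in[u_0,1]. \tag{S.7}
$$
Indeed, by Lemma 4(3), each $B_\xi$ that meets this ball in $\mathcal X$ lies in $B(x,C\rho_u(x))$, and the $B_\xi$ have bounded overlap.

For a Lipschitz $f$, define a measure $\mu_f$ and a local average $f^*$ by
$$
d\mu_f=u_0^{-1}\,h\operatorname{lip}f\,dP,\qquad f^*(x)=f_{B(x,h(x))}.
$$

**Lemma 5.** *If $B=B(x,t)$ with $x\in\mathcal X$ and $t\ge h(x)$, then*
$$
\frac1{P(B)}\int_B|f-f_B|\,dP\le C\Big(\frac{u_0}{P(B)}\Big)^{1-1/q}\mu_f(C_0B). \tag{S.8}
$$
*Moreover, for all $x,x'\in\mathcal X$,*
$$
|f^*(x)-f^*(x')|\le C\,\mu_f\big(B(x,\,C\max\{h(x),\|x-x'\|\})\big). \tag{S.9}
$$

*Proof.* For (S.8), we may assume $t\le\Delta$. By B2, it suffices to show that
$$
t\le Ch(v)\,(P(B)/u_0)^{1/q}\qquad\text{for all }v\in C_0B\cap\mathcal X.
$$
If $t\le h(v)$, this holds because $P(B)\ge u_0$. Otherwise, B1 and doubling give
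$$
u_0\le C_0(h(v)/t)^qP(B(v,t))\le C(h(v)/t)^qP(B),
$$
which is the required bound.

If $B'\subset B$ and $P(B')\ge cP(B)$, then $|f_{B'}-f_B|$ is at most a constant times the left side of (S.8). We use this to prove (S.9) by telescoping.

Put $t=\max\{h(x),\|x-x'\|\}$. For $v\in\{x,x'\}$ we have $h(v)\le2t$. Consider the balls $B(v,2^kh(v))$, $k=0,1,\dots$, stopping at the first with radius in $[t,2t]$. By B1, the $k$th ball has mass at least $c2^{kq}u_0$. By (S.8), its average differs from the preceding one by at most $C2^{-k(q-1)}\mu_f(B(x,Ct))$, and these bounds are summable. For both choices of $v$, the last ball lies in $B(x,3t)$ and has comparable mass. One more application of (S.8) finishes the proof. ∎

### B.2 Proof of Lemma 1

Condition on a design in $\mathcal E$.

**Step 1: local oscillations.** Choose a constant $\gamma_0$ such that $B_{\xi'}\subset\gamma_0B_\xi$ whenever $2B_{\xi'}$ meets $B_\xi$ in $\mathcal X$. This is possible by Lemma 4(3). Let $o_\xi$ be the oscillation of $\theta$ on $X\cap\gamma_0B_\xi$.

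Theorem 1(a) bounds $o_\xi$ by twice the penalty on the edges inside $(1+2K)\gamma_0B_\xi$. These balls have bounded overlap, so for the exact weights,
$$
\sum_\xi o_\xi\le C\,\mathrm{DTV}(\theta;w)\qquad\text{for all }\theta. \tag{S.10}
$$

For the sampled weights, consider two design points $x_a,x_b$ in a common ball $\gamma_0B_\xi$. By (S.7), the ball $U$ of Theorem 1(a) contains $N\le C\ell$ design points. For each split of these points that separates $a$ from $b$, the count $Y$ in (S.2) lies in $[0,N]$ and has mean at least $1/2$. By Chernoff's inequality, its average over the $R$ trees is below $1/4$ with probability at most $e^{-R/(16N)}\le e^{-c\ell^2}$.

There are at most $n^22^{C\ell}$ choices of pair and split. So with probability at least $1-n^{-5}$, Theorem 1(a) holds for the sampled weights at all these pairs, with constant $4$. Then (S.10) holds as well.

**Step 2: a Lipschitz extension.** Choose a design point $x_{i(\xi)}$ in each $B_\xi$, and define
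$$
\psi_\xi(x)=\Big(2-\frac{\|x-\xi\|}{h(\xi)}\Big)_+,
\qquad
f=\frac{\sum_\xi\theta_{i(\xi)}\psi_\xi}{\sum_\xi\psi_\xi}.
$$
The denominator is at least one on $\mathcal X$. Near a point of $B_\xi\cap\mathcal X$, at most $C$ of the functions $\psi_{\xi'}$ are nonzero. Each of these has $h(\xi')\asymp h(\xi)$ and $|\theta_{i(\xi')}-\theta_{i(\xi)}|\le o_\xi$. Hence, on $B_\xi\cap\mathcal X$,
$$
|f-\theta_{i(\xi)}|\le o_\xi,\qquad\operatorname{lip}f\le Co_\xi/h(\xi).
$$
It follows that
$$
\mu_f(\mathcal X)\le C\sum_\xi o_\xi,
\qquad
|\theta_i-f_{B_\xi}|\le2o_\xi\quad\text{for }x_i\in B_\xi. \tag{S.11}
$$

**Step 3: a hierarchy of balls.** By Lemma 4(2), there is a constant $Q\ge2$ with $\rho_{Qu}\ge4\rho_u$ whenever $Qu\le1$. Put $u_k=Q^ku_0$ for $0\le k\le J$, where $J\le C\ell$ is the largest index with $u_J\le1$. The level-$k$ balls are $B(\xi,\rho_{u_k}(\xi))$, $\xi\in\mathcal N_{u_k}$.

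For a level-$k$ ball $B$ with $k<J$, choose a level-$(k+1)$ ball $B^+$ that contains its center. By the choice of $Q$ and the Lipschitz property of $\rho_u$, the radius of $B$ is at most half that of $B^+$. Thus $2B\subset2B^+$. For $k=J$, put $B^+=\mathcal X$.

In all cases $B^+\subset\gamma B$ for a constant $\gamma$. For $k<J$ this follows from Lemma 4(2) and 4(3). For $k=J$ it follows from B1 and $u_J>1/Q$. Apply (S.8) to $\gamma B$ and use bounded overlap to get
$$
\sum_{B\text{ at level }k}|f_B-f_{B^+}|\le C(u_0/u_k)^{1-1/q}\mu_f(\mathcal X). \tag{S.12}
$$

Assign each design point to a level-$0$ ball that contains it, and then to the successive ancestors of that ball. Let $I_B$ be the set of indices assigned to $B$. These points lie in $2B$, so at level $k$, (S.7) gives $|I_B|\le Cnu_k$. The sets $I_B$ do not depend on $\theta$ or $z$.

**Step 4: the noise.** Let $\bar z$ be the mean of $z$, and put $\tilde z_i=z_i-\bar z$. Any signed sum of $\tilde z_i$ over a set $I$ is a centered Gaussian with variance at most $\sigma^2|I|$. There are at most $Cn$ balls in the hierarchy, and at most $2^{C\ell}$ sign patterns on each level-$0$ set. By a union bound, with probability at least $1-n^{-5}$ we have $|\bar z|\le C\sigma\sqrt{\ell/n}$ and
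$$
\sum_{i\in I_B}|\tilde z_i|\le C\sigma\ell\quad\text{at level }0,
\qquad
\Big|\sum_{i\in I_B}\tilde z_i\Big|\le C\sigma\sqrt{nu_k\ell}\quad\text{at each level }k.
$$
Since $\sum_i\tilde z_i=0$, telescoping gives
$$
\langle\tilde z,\theta\rangle
=\sum_{B\text{ at level }0}\ \sum_{i\in I_B}\tilde z_i(\theta_i-f_B)
+\sum_{k=0}^J\ \sum_{B\text{ at level }k}(f_B-f_{B^+})\sum_{i\in I_B}\tilde z_i.
$$
By (S.10)–(S.12) and $nu_0=64\ell$,
$$
|\langle\tilde z,\theta\rangle|\le C\sigma\ell\Big(1+\sum_{k=0}^JQ^{-k(1/2-1/q)}\Big)\mathrm{DTV}(\theta;w).
$$
The sum is bounded when $q>2$, and is at most $C\ell$ when $q=2$. Finally, $|\bar z\sum_i\theta_i|\le C\sigma\sqrt\ell\,\|\theta\|_2$. ∎

### B.3 Proof of Lemma 2

Take $f^*$ from Appendix B.1, and note that $u_0\mu_f(\mathcal X)\le CT$. Since $f^*(\xi)=f_{B_\xi}$, Lemma 5 gives
$$
\int_{B_\xi}|f-f^*|\,dP\le\int_{B_\xi}\big(|f-f_{B_\xi}|+|f^*(\xi)-f^*|\big)\,dP\le Cu_0\,\mu_f(CB_\xi).
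$$
Summing over $\xi$ proves $\|f-f^*\|_{L^1(P)}\le CT$.

Next, by (5), (S.9) and Fubini's theorem, there is a constant $\gamma\ge1$ such that
$$
\mathrm{DTV}(\theta^*;w^{\mathrm A})\le C\int_{\mathcal X}\sum_i\mathbb P_g\big(\|v-x_i\|\le\gamma\max\{h(x_i),r_i\}\big)\,d\mu_f(v).
$$
We claim that the integrand is at most $C\ell$ on $\mathcal E$. Fix $v\in\mathcal X$. By Lemma 4(3), there is a constant $\gamma'\ge1$ such that every $x_i$ with $\|v-x_i\|\le\gamma h(x_i)$ lies in $B(v,\gamma'h(v))$. By (S.7), this ball contains at most $C\ell$ design points.

Divide the other design points into shells $t<\|v-x_i\|\le2t$, where $t=2^kh(v)$ and $k\ge0$. Since $u_0\le C_0(h(v)/\Delta)^q$, at most $C\ell$ shells are nonempty. A point in such a shell contributes at most $\mathbb P_g(r_i>t/\gamma)$. The design points in the shell are covered by $C$ balls of radius $t/\gamma$ centered in $X$. By (S.5), each shell therefore contributes at most $C$. This proves the claim, and so
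$$
\mathrm{DTV}(\theta^*;w^{\mathrm A})\le C\ell\,\mu_f(\mathcal X)\le CnT.\qquad∎
$$

### B.4 Proof of Lemma 3

Let $x\in B_\xi\cap\mathcal X$, and let $x_i$ be any nearest design point to $x$. On $\mathcal E$ the ball $B_\xi$ contains a design point, so $\|x-x_i\|\le2h(\xi)$. By Lemma 4(3), $h(\xi)\le Ch(x_i)$. Thus $\overline V_i\cap\mathcal X\subset B(x_i,Ch(x_i))$, and $P(\overline V_i)\le Cu_0$.

By (S.9), we also have $|f^*(x_i)-f^*(x)|\le C\mu_f(CB_\xi)$. Integrating over $B_\xi$ and summing over $\xi$ gives
$$
\|\bar f^*-f^*\|_{L^1(P)}\le Cu_0\,\mu_f(\mathcal X)\le CT.\qquad∎
$$

### B.5 Proof of Theorem 3

Write $\rho=\rho_{1/n}$. For $\xi\in\mathcal N_{1/n}$, let
$$
\phi_\xi(x)=M\big(1-5\|x-\xi\|/\rho(\xi)\big)_+.
$$
By Lemma 4 and doubling, there are at least $cn$ of these functions, their supports are disjoint, and
$$
\|\phi_\xi\|_{L^2(P)}^2\asymp M^2/n,\qquad\int\rho\operatorname{lip}\phi_\xi\,dP\le CM/n.
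$$
Select $N=\lfloor c'\delta n\rfloor$ of them, with $c'$ small. The condition $\delta\ge C/n$ ensures $N\ge c'\delta n/2$. For every $\omega\in\{0,1\}^N$, the function $f_\omega=\sum_\xi\omega_\xi\phi_\xi$ belongs to the stated class.

If $\omega$ and $\omega'$ differ only at $\xi$, the Kullback–Leibler divergence between the two laws of the data is $n\|\phi_\xi\|^2_{L^2(P)}/(2\sigma^2)$. This is at most a constant $\alpha$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then states that every estimator of $\omega$ has worst-case expected Hamming loss at least $Ne^{-\alpha}/4$.

Given $\tilde f$, estimate $\omega_\xi$ by whichever of $0$ and $\phi_\xi$ is closer to $\tilde f$ in $L^2(P)$ on the support of $\phi_\xi$. Each mistake costs at least $\|\phi_\xi\|^2_{L^2(P)}/4$ in squared error. The minimax risk is therefore at least $cN/n$, which is at least a constant times $\delta$. ∎

### B.6 Proof of Corollary 2

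A finite union of doubling sets is doubling, so Theorem 1 applies to the whole sample. For a component with mixture weight $\alpha$, carry out the constructions of Appendix B.1 with $u_0=64\ell/(\alpha n)$. For large $n$, fixed dilates of the level-$0$ balls meet no other component.

The proof of Lemma 1 now applies to the indices of each component separately, and we sum the resulting bounds. The proof of Lemma 2 bounds the penalty of $\theta^*$ on edges within a component. An edge between components has length at least a fixed positive number. By Theorem 1(b), such edges have total weight at most $C$, so they add at most $CM$ to the penalty.

On $\mathcal E$, each point of a component has its nearest design point in that component, so Lemma 3 is unchanged. The argument of Sections 4.3 and 4.4 completes the proof. ∎

### B.7 Proof of Theorem 4

Here constants may depend on $d$, $\sigma$ and $M=\|f_0\|_\infty$. Fix $\eta>0$, and choose a Lipschitz $f$ with $|f|\le M$ and $\|f-f_0\|_{L^2(P)}\le\eta$. Put $\theta^*=(f(x_i))_{i\le n}$ and $e=\hat\theta-\theta^*$.

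**The signal.** Every finite subset of $\mathbb R^d$ is doubling, with a constant depending only on $d$. By Theorem 1(b), edges longer than $t\le1$ have total weight $O(t^{-d})$. The other edges have total weight at most $n$. Taking $t=n^{-1/(d+1)}$ gives
$$
\mathrm{DTV}(\theta^*;w^{\mathrm A})=O(nt+t^{-d})=o(n/\lambda).
$$

**The noise.** List the vertices of a ray tree in depth-first order. The sum of absolute differences of $\theta$ along the list is at most twice its TV on the tree (Padilla, Sharpnack, Scott and Tibshirani, 2018). Cut the list into $\lceil n/k\rceil$ consecutive blocks of length at most $k=\lceil\ell\rceil$. If $\Pi$ is the orthogonal projection onto vectors that are constant on blocks, then
$$
|\langle z,\theta\rangle|\le\|\Pi z\|_2\|\theta\|_2+2k\|z\|_\infty\sum_i|\theta_i-\theta_{\pi(i)}|.
$$
Average this over $g$, or over the sampled directions. The result is
$$
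|\langle z,\theta\rangle|\le\zeta\|\theta\|_2+2k\|z\|_\infty\mathrm{DTV}(\theta;w),
\qquad\text{with }\mathbb E\zeta^2\le\sigma^2\lceil n/k\rceil.
$$
For large $n$, we have $2k\|z\|_\infty\le\lambda$ with probability at least $1-n^{-5}$. Using (8) on this event and (7) off it,
$$
\limsup_{n\to\infty}\mathbb E\,\frac1n\|e\|_2^2\le16\eta^2. \tag{S.13}
$$

**Extrapolation.** We use the cone argument of Stone (1977). Condition on $x_1$, and cover $\mathbb R^d$ by $C$ cones with apex $x_1$ and angular diameter less than $\pi/3$. Suppose that $x$ and $x_j\ne x_1$ lie in one cone, with $\|x_j-x_1\|\le\|x-x_1\|$. Then $x$ is strictly closer to $x_j$ than to $x_1$.

So the part of $\overline V_1$ in a cone is nearer to $x_1$ than every other design point in that cone. Its mass exceeds $s$ with probability at most $(1-s)^{n-1}$. Hence $\mathbb E[(nP(\overline V_1))^2]\le C$. By (7), we also have $\mathbb E\|e\|_6^6\le Cn$. Hölder's inequality now gives
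$$
\mathbb E\sum_iP(\overline V_i)e_i^2
\le\Big(\mathbb E\big[(nP(\overline V_1))^2\big]\Big)^{1/2}
\Big(\frac{\mathbb E\|e\|_2^2}{n}\Big)^{1/4}
\Big(\frac{\mathbb E\|e\|_6^6}{n}\Big)^{1/4}.
$$
By (S.13), the upper limit of the right side is at most $C\sqrt\eta$.

Finally, the nearest design point to each point of the support converges to it almost surely. By dominated convergence, the nearest neighbor extension of $\theta^*$ converges to $f$ in expected squared $L^2(P)$ error. Therefore
$$
\limsup_{n\to\infty}\mathbb E\|\hat f-f_0\|^2_{L^2(P)}\le C(\sqrt\eta+\eta^2),
$$
where $C$ does not depend on $\eta$. Letting $\eta\to0$ completes the proof. ∎
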